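\documentclass[reqno,oneside,letterpaper]{amsart}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{condLS}{Condition LS}
\newtheorem*{condBA}{Condition BA}

\newcommand{\Reals}{\mathbb{R}}
\newcommand{\Nats}{\mathbb{N}}
\newcommand{\dee}{\mathrm{d}}
\newcommand{\PM}[1]{\mathcal{M}_1(#1)}
\newcommand{\UV}{\overline{V}}
\newcommand{\LVf}{\underline{V}_{\mathrm{f}}}
\newcommand{\LVd}{\underline{V}_{\mathrm{d}}}
\newcommand{\IP}[2]{\langle #1,#2\rangle}
\newcommand{\cP}{\mathcal{P}}

\title[A characterization of the statistical minimax theorem]{A necessary and sufficient condition for the statistical minimax theorem via random priors}
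\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
When the parameter space is infinite, the minimax value of a statistical decision problem can exceed its maximin value. The classical theorems that rule this out rest on compactness. We determine the lower semicontinuous losses for which the two values agree in every dominated experiment. For a loss in regret form, possibly unbounded or infinite, we show that the largest ratio of the minimax value to the maximin value over finitely supported priors equals a constant computed from the loss alone. This constant measures how far priors are from having Bayes actions. For bounded losses and powers of metrics, the same formula holds with arbitrary countably additive priors. The proof builds nearly minimax procedures by drawing a prior at random and acting as a Bayesian. It also shows that, for unbounded losses, the mere existence of Bayes actions implies the minimax equality with countably supported priors. Finally, it gives a uniform complete class theorem: under squared error or Kullback--Leibler loss, every risk function $r$ is matched to within $\epsilon(1+r)$, at all parameters at once, by the Bayes estimator of one proper prior.
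\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Write $r(\theta,\delta)$ for the risk of a randomized procedure $\delta$ at a parameter $\theta$, and $r(\pi,\delta)$ for its average under a prior $\pi$. Lower bounds on the minimax risk are nearly always proved by exhibiting a prior. This method loses nothing exactly when
\begin{equation}\label{minimax}
\inf_{\delta}\sup_{\theta}r(\theta,\delta)=\sup_{\pi}\inf_{\delta}r(\pi,\delta).
\end{equation}
Duanmu, Roy, and Schrittesser \cite{DRS} begin by asking when \eqref{minimax} holds. They show that it always does if nature may use nonstandard priors, and they deduce several sufficient conditions for standard priors. A statistician typically fixes a loss function and uses it with many models, so we pose their question in the following form. \emph{For which losses does \eqref{minimax} hold in every experiment? For the other losses, by how much can it fail?}

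The classical conditions for \eqref{minimax} are sufficient only. Wald \cite{Wald} and Le Cam \cite{LeCam} assume compactness or closedness on the side of the statistician. Sion's theorem \cite{Sion} and the countably additive results of \cite{DRS} apply to compact or totally bounded parameter spaces. Heath and Sudderth \cite{HS} assume only bounded risks, but use finitely additive priors. Haussler \cite{Haussler} treats Kullback--Leibler loss, and Gr\"unwald and Dawid \cite{GD} treat general losses under regularity conditions. The closest characterization we know concerns bounded games without observations. There, \eqref{minimax} holds in every subgame if and only if the payoff contains no copy of the game in which the larger number wins; see Young \cite{Young} and, for win-lose games, \cite{HLM,Holzman}.

We answer both questions for dominated experiments and lower semicontinuous losses with values in $[0,\infty]$. The answer involves neither the experiment nor a game between two players. It depends only on whether a Bayesian who sees no data can attain her optimal expected loss, in a suitable approximate sense.

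\subsection{Random Priors}
The minimal Bayes risk is a concave function of the prior weights. Where it is differentiable, its partial derivatives are the risks of a Bayes procedure. We add independent noise to the weights, which makes the function differentiable almost surely. We then raise the weights until no partial derivative of the \emph{expected} Bayes risk is too large. The procedure that draws the noise and plays Bayes against the resulting prior then has small risk at every parameter. The only limit taken is an increasing limit of priors, so neither compactness nor boundedness is needed.

Each ingredient has a history. Playing Bayes against a randomly perturbed prior is Hannan's device for repeated games \cite{Hannan}; see \cite{ALST} for its description as the gradient of a smoothed potential. The ascent is an ordering argument of the kind introduced by Bishop and Phelps \cite{BP} and by Br\'ezis and Browder \cite{BB}. That attainment can stand in for compactness is the lesson of James's theorem \cite{James}. Simons \cite{Simons} connected that theorem with minimax theory, and one-sided versions appear in \cite{COP}.

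\subsection{Overview of the paper}
Section~\ref{secpre} fixes the setting. In Section~\ref{secrandom} we prove the random prior theorem, Theorem~\ref{master}, and deduce the following.
\begin{enumerate}
\item If every discrete prior has a Bayes action, then \eqref{minimax} holds with discrete priors in every dominated experiment, however large the loss (Corollary~\ref{bayesminimax}).
\item Under squared error or Kullback--Leibler loss, for every procedure $\delta_0$ and $\epsilon>0$ there is a proper prior whose Bayes estimator $\delta_\pi$ satisfies
\[
r(\theta,\delta_\pi)\le(1+\epsilon)\,r(\theta,\delta_0)+\epsilon\quad\text{for all }\theta
\]
(Theorem~\ref{single}).
\end{enumerate}

Section~\ref{secchar} contains the main result, Theorem~\ref{main}. Let $\kappa(\ell)$ be the worst ratio, over all dominated experiments, of the two sides of \eqref{minimax} with finitely supported priors. Let $\beta(\ell)$ be the factor that a Bayesian must concede, in the worst case, to replace an optimal limit of actions by a randomized action. For a loss $\ell$ in regret form, we prove that
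\[
\kappa(\ell)=\beta(\ell).
\]
For bounded losses and powers of metrics, the identity also holds with countably additive priors. For other unbounded losses the two versions of $\kappa$ can differ (Example~\ref{exdiag}), and we do not determine the countably additive one.

As applications, we show that Bayesian lower bounds for the $p$-th power of a separable metric never lose more than a factor $2^p$. They can lose exactly this factor in the supremum norm. They lose nothing in Hellinger, total variation, or $L^r$ distance, even if estimators must take values in an arbitrary Borel set. We close with examples showing that neither domination nor semicontinuity can be dropped.

\section{Preliminaries}\label{secpre}

We keep the loss separate from the experiment. A \emph{loss} is a function $\ell\colon S\times A\to[0,\infty]$, where $S$ is a nonempty set of \emph{states}, $A$ is a nonempty standard Borel space of \emph{actions}, and each $\ell(s,\cdot)$ is Borel. It is in \emph{regret form} if $\inf_a\ell(s,a)=0$ for every $s$. Let $\PM{A}$ be the standard Borel space of probability measures on $A$, and put $\ell(s,q)=\int\ell(s,a)\,q(\dee a)$ for $q\in\PM{A}$. Throughout, $0\cdot\infty=0$.

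An \emph{experiment} consists of a nonempty parameter set $\Theta$, an estimand $\psi\colon\Theta\to S$, and probability measures $(P_\theta)_{\theta\in\Theta}$ on a standard Borel space $X$. Except in Example~\ref{exdom}, \emph{all experiments are dominated}: $P_\theta=f_\theta\,\mu$ for a probability measure $\mu$ and finite Borel densities $f_\theta$. Nothing is assumed about the dependence of $\psi$ or $P_\theta$ on $\theta$. A \emph{procedure} is a Markov kernel $\delta$ from $X$ to $A$, and its risk is
\[
r(\theta,\delta)=\int_X\int_A\ell(\psi(\theta),a)\,\delta(x,\dee a)\,P_\theta(\dee x).
\]

A prior is \emph{discrete} if it is carried by a countable set, and its \emph{support} is then its set of atoms. Put $r_\pi=\inf_\delta r(\pi,\delta)$ and
\[
\UV=\inf_\delta\sup_\theta r(\theta,\delta),\qquad
\LVf=\sup_{\pi\text{ finitely supported}}r_\pi,\qquad
\LVd=\sup_{\pi\text{ discrete}}r_\pi .
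\]
Then $\LVf\le\LVd\le\UV$. Suppose $\Theta$ carries a $\sigma$-algebra that contains the singletons and makes the risks measurable. Then the supremum of $r_\pi$ over all countably additive priors lies between $\LVd$ and $\UV$.

\begin{example}\label{exlarger}
Let $S=A=\Theta=\Nats$, with no observation, and let $\ell(s,a)$ be $1$ if $s>a$ and $0$ otherwise. Large actions make the Bayes risk of any prior small, so $\LVd=0$. Large states make the risk of any procedure close to $1$, so $\UV=1$. This is essentially \cite[Example~2.3]{DRS}. Observe that no prior with infinite support has a Bayes action.
\end{example}

Our only regularity assumption is the following.

\begin{condLS}[lower semicontinuity]
There is a second countable topology on $S$ for which every $\ell(\cdot,a)$ is lower semicontinuous.
\end{condLS}

The topology need not be Hausdorff. The condition is automatic for countable $S$. It also holds if every $\ell(s,\cdot)$ is lower semicontinuous for some second countable topology on $A$. Indeed, take the topology generated by the sets $\{s:\inf_{a\in O}\ell(s,a)>t\}$, with $O$ in a countable base and $t$ rational. Then $\{s:\ell(s,a)>c\}$ is the union of those sets for which $a\in O$ and $t>c$.

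\subsection{Tools from Measure Theory}
The first lemma reduces matters to countably many parameters.

\begin{lemma}\label{countable}
Suppose \textup{(LS)} holds, and let $g\colon\Theta\to[0,\infty)$. There is a countable set $D\subseteq\Theta$ with the following property. For every procedure $\delta$ and all $c_0,c_1\ge0$, if $r(\cdot,\delta)\le c_0+c_1g$ on $D$, then the same inequality holds on $\Theta$.
\end{lemma}
\begin{proof}
The space $S\times L^1(\mu)\times\Reals$ is second countable. Choose a countable $D$ whose image under $\theta\mapsto(\psi(\theta),f_\theta,g(\theta))$ is dense in the image of $\Theta$. Given $\theta$, take $\theta_n\in D$ whose images converge to that of $\theta$. Passing to a subsequence, we may assume $f_{\theta_n}\to f_\theta$ almost everywhere. By (LS) and Fatou's lemma,
\[
r(\theta,\delta)\le\liminf_n r(\theta_n,\delta)\le c_0+c_1g(\theta).\qedhere
\]
\end{proof}

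Given a countable set $D=\{\theta_j:j\in J\}$ of parameters, we abbreviate $s_j=\psi(\theta_j)$ and $f_j=f_{\theta_j}$. For a vector of weights $W\in[0,\infty)^J$, define
\begin{equation}\label{envelope}
b(W)=\inf_{a\in A}\sum_jW_j\,\ell(s_j,a).
\end{equation}
This function is nondecreasing and positively homogeneous.

We use two facts about analytic sets. They are measurable for the completion of every Borel probability measure \cite[Thm.~21.10]{Kechris}. Also, a Borel subset of a product of standard Borel spaces admits a selection, defined on its projection, that is measurable for the $\sigma$-algebra generated by the analytic sets \cite[Thm.~18.1]{Kechris}. The next lemma is a familiar consequence; compare \cite{BrownPurves}.

\begin{lemma}\label{selection}
Let $(\Omega,\nu)$ be a standard Borel probability space, let $W\colon\Omega\to[0,\infty)^J$ be Borel, and let $\gamma>0$. Then $b(W)$ is $\nu$-measurable, and there is a Borel map $a\colon\Omega\to A$ with
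\[
\sum_jW_j(\omega)\,\ell(s_j,a(\omega))\le b(W(\omega))+\gamma\quad\text{for almost every }\omega.
\]
If the infimum defining $b(W(\omega))$ is attained almost everywhere, one may take $\gamma=0$.
\end{lemma}
\begin{proof}
The set $\{b(W)<t\}$ is the projection of a Borel set. Hence $b(W)$ agrees with a Borel function $\tilde b$ off a Borel null set. The set of $(\omega,a)$ with $\sum_jW_j(\omega)\ell(s_j,a)\le\tilde b(\omega)+\gamma$ is Borel, and almost all of its sections are nonempty. Take a selection and modify it on a null set.
\end{proof}

It follows that every prior $\pi=(\pi_j)$ on $D$ satisfies
\begin{equation}\label{bayesrisk}
r_\pi=\int_X b\bigl((\pi_jf_j(x))_j\bigr)\,\mu(\dee x).
\end{equation}
Here ``$\ge$'' is Tonelli's theorem and ``$\le$'' is Lemma~\ref{selection}.

Let $e_j$ be the $j$-th unit vector. Suppose $b(W)<\infty$ and $W_j>0$. On the interval $t>-W_j$, the function $t\mapsto b(W+te_j)$ is the infimum of a nonempty family of nonnegative, nondecreasing affine functions. It is therefore finite, nondecreasing, and concave. We write $\partial_j^+b(W)$ for its right derivative at $0$.

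\section{The Random Prior Theorem}\label{secrandom}

In this section, we show that a bound on the risk which no prior refutes is nearly achieved by a mixture of Bayes procedures. We start with the ascent.

Fix a countable set $J$, a vector $g\in[0,\infty)^J$, and $\epsilon>0$. Write $\IP{p}{g}=\sum_jp_jg_j$, and put
\[
h_j=(1+\epsilon)g_j+\epsilon,\qquad \|p\|=\sum_jp_j(1+g_j),\qquad \cP=\{p\in[0,\infty)^J:\|p\|<\infty\}.
\]
We order $\cP$ coordinatewise.

\begin{lemma}\label{ascent}
Let $F\colon\cP\to[0,\infty)$ be nondecreasing, and suppose $F(p)\le\IP{p}{g}+C$ for a constant $C$ and all $p\in\cP$. Then there is $p\in\cP$ such that
\[
F(p+te_j)-F(p)\le t\,h_j\quad\text{for all }j\in J\text{ and }t>0.
\]
\end{lemma}
\begin{proof}
Let $\Phi(p)=F(p)-\IP{p}{h}$, so that $\Phi(p)\le C-\epsilon\|p\|$. Put $p^1=0$. Given $p^n$, let $M_n=\sup\{\Phi(p'):p'\in\cP,\ p'\ge p^n\}$, and choose $p^{n+1}\ge p^n$ with
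\[
\Phi(p^{n+1})\ge\max\{\Phi(p^n),\,M_n-1/n\}.
\]
Since $\Phi(p^n)\ge\Phi(0)\ge0$, we have $\|p^n\|\le C/\epsilon$. Thus $p^n$ increases to some $p\in\cP$.

Now $F(p)\ge F(p^n)$ and $\IP{p^n}{h}\to\IP{p}{h}<\infty$, so $\Phi(p)\ge\lim_n\Phi(p^n)$. For every $n$,
\[
\Phi(p+te_j)\le M_n\le\Phi(p^{n+1})+1/n .
\]
Hence $\Phi(p+te_j)\le\Phi(p)$, which is the assertion.
\end{proof}

We apply this to the Bayes risk of a perturbed prior.

\begin{lemma}\label{perturb}
Let $D=\{\theta_j:j\in J\}\subseteq\Theta$, and suppose $r_\pi\le\IP{\pi}{g}$ for every prior $\pi$ on $D$. Let $w\in\cP$ have positive coordinates, and let $m$ be a Borel probability measure on $(0,1]^J$. Then there is $p\in\cP$ such that the weights
\[
W_j(u,x)=(p_j+w_ju_j)\,f_j(x)
\]
satisfy $\sum_jW_j<\infty$ and $b(W)<\infty$ almost everywhere for $m\otimes\mu$, and
\begin{equation}\label{gradient}
\int_{\{f_j>0\}}f_j\;\partial_j^+b(W)\;\dee(m\otimes\mu)\le h_j\quad\text{for all }j\in J.
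\end{equation}
\end{lemma}
\begin{proof}
For $p\in\cP$, define $W$ as above and put $F(p)=\int b(W)\,\dee(m\otimes\mu)$. Then $F$ is nondecreasing. For each $u$, apply \eqref{bayesrisk} to the prior proportional to $(p_j+w_ju_j)_j$. By homogeneity, this gives $F(p)\le\IP{p}{g}+\IP{w}{g}$.

Take $p$ from Lemma~\ref{ascent}. Both $\sum_jW_j$ and $b(W)$ are integrable, and so are finite almost everywhere. For $t>0$,
\[
h_j\ge\frac{F(p+te_j)-F(p)}{t}=\int_{\{f_j>0\}}\frac{b(W+tf_je_j)-b(W)}{t}\,\dee(m\otimes\mu).
\]
The integrand is nonnegative, and by concavity it increases to $f_j\,\partial_j^+b(W)$ as $t\downarrow0$. Monotone convergence gives \eqref{gradient}.
\end{proof}

So far, no Bayes action has been assumed to exist. The next condition lets us read the left side of \eqref{gradient} as a risk.

\begin{condBA}[Bayes actions]
For every discrete prior $\pi$ on $S$, the function $a\mapsto\sum_s\pi(s)\ell(s,a)$ attains its infimum on $A$.
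\end{condBA}

If the infimum is $\infty$, then every action attains it.

\begin{theorem}\label{master}
Suppose \textup{(LS)} and \textup{(BA)} hold. Fix an experiment and a function $g\colon\Theta\to[0,\infty]$, not identically $\infty$, such that
\[
r_\pi\le\int g\,\dee\pi\quad\text{for every discrete prior }\pi\text{ on }\Theta.
\]
Then, for every $\epsilon>0$, there is a procedure $\delta$ with
\[
r(\theta,\delta)\le(1+\epsilon)\,g(\theta)+\epsilon\quad\text{for all }\theta\in\Theta .
\]
Moreover, $\delta$ is a mixture $\int\delta_u\,m(\dee u)$, where almost every $\delta_u$ is a nonrandomized Bayes procedure for a discrete prior with finite Bayes risk.
\end{theorem}
\begin{proof}
Discarding the parameters at which $g=\infty$, we may assume that $g$ is finite. Take $D=\{\theta_j:j\in J\}$ from Lemma~\ref{countable} and put $g_j=g(\theta_j)$. Fix $w\in\cP$ with positive coordinates, and let $m$ be the product of uniform distributions on $(0,1]$. Take $p$ and $W$ from Lemma~\ref{perturb}.

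Almost everywhere, $W$ is summable. It is then either zero or, after merging equal states, a multiple of a discrete prior on $S$. By (BA) and Lemma~\ref{selection}, there is a Borel map $a(u,x)$ that attains the infimum $b(W(u,x))$ almost everywhere.

\begin{claim}\label{envelopeclaim}
For every $j$, we have $\ell(s_j,a(u,x))=\partial_j^+b(W(u,x))$ almost everywhere on $\{f_j>0\}$.
\end{claim}
\begin{proof}
Consider a point at which $f_j>0$ and $a=a(u,x)$ attains $b(W)<\infty$. Using $a$ as a candidate for the weights $W+te_j$ gives
\[
b(W+te_j)\le b(W)+t\,\ell(s_j,a)\quad\text{for all }t>-W_j,
\]
with equality at $t=0$. So the claimed identity holds whenever $t\mapsto b(W+te_j)$ is differentiable at $0$.

The points with $f_j>0$ and $b(W)<\infty$ at which differentiability fails form a measurable set, since both one-sided derivatives are limits of sequences of measurable functions. Fix $x$ and all $u_i$ with $i\ne j$. As $u_j$ varies, $W_j$ increases strictly and the other weights stay fixed. A finite concave function on an open interval is differentiable outside a countable set. Hence every section of the exceptional set in the variable $u_j$ is countable, and the set is null by Fubini's theorem.
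\end{proof}

Let $\delta_u$ take the action $a(u,x)$ on observing $x$. By \eqref{bayesrisk}, for almost every $u$ this is a Bayes procedure, with finite Bayes risk, for the prior proportional to $(p_j+w_ju_j)_j$. Let $\delta(x,\cdot)$ be the law of $a(u,x)$ under $m$. By Claim~\ref{envelopeclaim} and \eqref{gradient},
\[
r(\theta_j,\delta)=\int f_j(x)\,\ell(s_j,a(u,x))\,\dee(m\otimes\mu)\le(1+\epsilon)g_j+\epsilon .
\]
Lemma~\ref{countable} extends this bound from $D$ to $\Theta$.
\end{proof}

\begin{corollary}\label{bayesminimax}
Suppose \textup{(LS)} and \textup{(BA)} hold. Then $\UV=\LVd$ in every experiment.
\end{corollary}
\begin{proof}
If $\LVd<\infty$, apply Theorem~\ref{master} to the constant function $g=\LVd$.
\end{proof}

The following example shows why one cannot prove this corollary by truncating the loss or by approximating with finite parameter spaces.

\begin{example}\label{exdiag}
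Let $S=\Theta=\Nats$ and $A=\Nats\cup\{*\}$, with no observation. Put $\ell(s,*)=1$, $\ell(s,s)=\infty$, and $\ell(s,a)=0$ otherwise. If a prior omits some state $n$, then $n$ is a Bayes action. Otherwise $*$ is one. So (BA) holds, and $\UV=\LVd=1$.

However, $\LVf=0$. Moreover, each truncation $\min\{\ell,M\}$ has minimax value $0$, as the uniform distributions on $\{1,\dots,n\}$ show.
\end{example}

\subsection{Uniform Approximation by Proper Bayes Procedures}
Classical complete class theorems describe good procedures as pointwise or weak limits of Bayes procedures \cite{Wald,LeCam}. Such convergence does not control the risk of any one approximating procedure over a noncompact parameter space. Theorem~\ref{master} does give such control, because every risk function is a permissible choice of $g$.

Recall that $\delta_0$ is \emph{extended Bayes} if $\inf_\pi\bigl(r(\pi,\delta_0)-r_\pi\bigr)=0$. Here we take the infimum over discrete priors.

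\begin{corollary}\label{complete}
Suppose \textup{(LS)} and \textup{(BA)} hold, and let $\delta_0$ be a procedure whose risk is not identically $\infty$.
\begin{enumerate}
\item For every $\epsilon>0$, some mixture of proper Bayes procedures has risk at most $(1+\epsilon)\,r(\cdot,\delta_0)+\epsilon$.
\item If $r(\cdot,\delta_0)$ is bounded, then either $\delta_0$ is extended Bayes, or some such mixture has risk at most $r(\cdot,\delta_0)-\gamma$ for a constant $\gamma>0$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (1), take $g=r(\cdot,\delta_0)$. For (2), suppose $r_\pi\le r(\pi,\delta_0)-2\gamma$ for all discrete $\pi$. Point masses show that $g=r(\cdot,\delta_0)-2\gamma$ is nonnegative. Apply Theorem~\ref{master} with $\epsilon(1+\sup g)\le\gamma$.
\end{proof}

Part (2) is a counterpart, with standard priors, of the theorem of Duanmu and Roy \cite{DR} that extended admissible procedures are nonstandard Bayes.

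For two important losses, no mixture is needed. The first is \emph{squared error}, $\ell(s,a)=\|s-a\|^2$, where $S=A$ is a separable Hilbert space. The second is \emph{Kullback--Leibler loss}, $\ell(s,a)=\mathrm{KL}(s\,\|\,a)$, where $S=A$ is the space of probability measures on a Polish space, with the weak topology. Both are jointly lower semicontinuous. If $W$ is summable and nonzero and $b(W)<\infty$, then the mean $\bar a=\sum_jW_js_j/\sum_jW_j$ exists, and both losses satisfy the familiar identity
\[
\sum_jW_j\,\ell(s_j,a)=\sum_jW_j\,\ell(s_j,\bar a)+\ell(\bar a,a)\sum_jW_j .
\]
Thus $\bar a$ attains $b(W)$, and the Bayes estimator $\delta_\pi$ is the posterior mean of $\psi(\theta)$.

\begin{theorem}\label{single}
Let $\ell$ be squared error or Kullback--Leibler loss. For every experiment, every procedure $\delta_0$, and every $\epsilon>0$, there is a discrete prior $\pi$ with $r_\pi<\infty$ such that
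\[
r(\theta,\delta_\pi)\le(1+\epsilon)\,r(\theta,\delta_0)+\epsilon\quad\text{for all }\theta\in\Theta.
\]
\end{theorem}
\begin{proof}
Let $g=r(\cdot,\delta_0)$. If $g\equiv\infty$, any point mass will do. Otherwise, proceed as in the first paragraph of the proof of Theorem~\ref{master}, but let $m$ be the point mass at $(1,1,\dots)$. Let $\pi$ be proportional to $p+w$.

Fix $j$ and a point $x$ at which $f_j>0$, $W$ is summable, and $b(W)<\infty$. For $t\ge0$, let $\bar a_t$ be the mean for the weights $W+te_j$. Then
\[
b(W+te_j)=\sum_iW_i\,\ell(s_i,\bar a_t)+t\,\ell(s_j,\bar a_t)\ge b(W)+t\,\ell(s_j,\bar a_t).
\]
As $t\downarrow0$, we have $\bar a_t\to\bar a_0=\delta_\pi(x)$. Lower semicontinuity therefore gives $\ell(s_j,\delta_\pi(x))\le\partial_j^+b(W)$. By \eqref{gradient}, the desired bound holds on $D$, and Lemma~\ref{countable} extends it to $\Theta$.
\end{proof}

One cannot take $\epsilon=0$. For $X\sim N(\theta,1)$, the estimator $X$ is admissible, and no proper Bayes estimator has the same risk function.

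\section{Losses for Which the Minimax Equality Always Holds}\label{secchar}

Condition (BA) is not necessary for the minimax equality. For instance, deleting a point from the action space destroys it for squared error on $\Reals$, without changing either value. In this section, we find the condition that is both necessary and sufficient.

\subsection{An Exact Formula for the Worst Gap}
A prior need not have a Bayes action, but it always has an optimal limit of actions.

\begin{definition}\label{deflimit}
Let $T\subseteq S$ be countable and nonempty. Let $K_T$ be the closure of $\{\ell(\cdot,a)|_T:a\in A\}$ in the compact metrizable space $[0,\infty]^T$. Its elements are called \emph{limit actions}.

A \emph{Bayes limit} of a discrete prior $\pi$ with support $T$ is a minimizer of $\rho\mapsto\sum_s\pi(s)\rho(s)$ on $K_T$.

For $\lambda\ge1$, a limit action $\rho\in K_T$ is \emph{$\lambda$-attainable} if, for every $\epsilon>0$, there is $q\in\PM{A}$ with
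\[
\ell(s,q)\le\lambda\,\rho(s)+\epsilon\quad\text{for all }s\in T.
\]
\end{definition}

Bayes limits exist because the functional being minimized is lower semicontinuous. If $\ell$ is bounded, they are exactly the pointwise limits of $\ell(\cdot,a_n)$ along sequences of actions whose expected loss tends to the infimum. In that case, a Bayes action gives a $1$-attainable Bayes limit.

\begin{definition}
The \emph{minimax constant} and the \emph{Bayes constant} of $\ell$ are
\begin{align*}
\kappa(\ell)&=\inf\{\lambda\ge1:\ \UV\le\lambda\,\LVf\text{ in every experiment}\},\\
\beta(\ell)&=\inf\{\lambda\ge1:\ \text{every discrete prior on $S$ has a $\lambda$-attainable Bayes limit}\},
\end{align*}
where $\inf\emptyset=\infty$.
\end{definition}

In Example~\ref{exlarger}, the only Bayes limit of a prior with infinite support is $0$, and so $\beta(\ell)=\infty$. If $A$ is compact metric and each $\ell(s,\cdot)$ is lower semicontinuous, then every limit action lies above the loss of an action, and so $\beta(\ell)=1$. We can now state the main result.

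\begin{theorem}\label{main}
Suppose \textup{(LS)} holds.
\begin{enumerate}
\item We have $\kappa(\ell)\le\beta(\ell)$.
\item If $\ell$ is in regret form, then $\kappa(\ell)=\beta(\ell)$. In fact, every limit action is $\lambda$-attainable for every real $\lambda>\kappa(\ell)$.
\item Suppose $\ell$ is in regret form and there is $C<\infty$ with
\begin{equation}\label{quad}
\ell(s,a)\le C\bigl(1+\ell(s,a')+\ell(s',a')+\ell(s',a)\bigr)\quad\text{for all }s,s',a,a'.
\end{equation}
Then $\kappa(\ell)$ is unchanged if $\LVf$ is replaced by $\LVd$, or by the supremum of $r_\pi$ over all countably additive priors.
\end{enumerate}
\end{theorem}

Inequality \eqref{quad} holds for every bounded loss and every positive power of a metric.

\begin{proof}
(1) Let $\lambda>\beta(\ell)$ and $\epsilon>0$, and fix an experiment with $v=\LVf<\infty$. Take $D=\{\theta_j:j\in J\}$ from Lemma~\ref{countable} with $g=0$, and put $T=\psi(D)$.

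We introduce an auxiliary loss to which Theorem~\ref{master} applies. Let $K^{\uparrow}$ be the set of $\rho\in[0,\infty]^T$ that lie above some element of $K_T$. This set is compact, so
\[
Z=\bigl\{(\rho,q)\in K^{\uparrow}\times\PM{A}:\ \ell(s,q)\le\lambda\rho(s)+\epsilon\text{ for all }s\in T\bigr\}
\]
is a nonempty standard Borel space. Define $L\colon T\times Z\to[0,\infty]$ by $L(s,(\rho,q))=\rho(s)$. As $T$ is countable, $L$ satisfies (LS).

\begin{claim}\label{auxbayes}
For every prior $\pi$ on $T$, the infimum of $\sum_s\pi(s)L(s,z)$ over $z\in Z$ is attained, and equals $\min_{\rho\in K_T}\sum_s\pi(s)\rho(s)$.
\end{claim}
\begin{proof}
By the definition of $K^{\uparrow}$, the infimum is at least the stated minimum. Let $T'$ be the support of $\pi$. Take a $\lambda$-attainable Bayes limit $\rho'\in K_{T'}$ and a measure $q$ with $\ell(\cdot,q)\le\lambda\rho'+\epsilon$ on $T'$. Extend $\rho'$ to $\rho$ by the value $\infty$ on $T\setminus T'$. By compactness, restriction maps $K_T$ onto $K_{T'}$. Hence $(\rho,q)\in Z$, and its expected loss is the stated minimum.
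\end{proof}

\begin{claim}\label{auxrisk}
Under the loss $L$, every prior on $D$ has minimal Bayes risk at most $v$.
\end{claim}
\begin{proof}
Let $b_L$ be the function \eqref{envelope} for $L$. Choose nonempty finite sets $J_n$ increasing to $J$. For a summable $W$, let $W^n$ agree with $W$ on $J_n$ and vanish elsewhere.

The functions $\rho\mapsto\sum_jW^n_j\rho(s_j)$ are continuous on $K_T$, so their minima equal $b(W^n)$. They increase with $n$ to $\sum_jW_j\rho(s_j)$. Their sublevel sets at the level $\sup_nb(W^n)$ are nonempty, compact, and nested, and so have a common point. Together with Claim~\ref{auxbayes}, this gives
\[
b_L(W)=\min_{\rho\in K_T}\sum_jW_j\rho(s_j)=\sup_nb(W^n).
\]

Now let $\pi$ be a prior on $D$ and put $W_j=\pi_jf_j(x)$, which is summable for almost every $x$. By \eqref{bayesrisk} and homogeneity, $\int b(W^n)\,\dee\mu\le v$ for every $n$. By monotone convergence, $\int b_L(W)\,\dee\mu\le v$. The claim follows from \eqref{bayesrisk} applied to $L$.
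\end{proof}

By these claims, Theorem~\ref{master} applies to the loss $L$, the parameter set $D$, and the constant function $v$. It gives a kernel $\delta'$ from $X$ to $Z$ whose risk under $L$ is at most $(1+\epsilon)v+\epsilon$. Define a procedure for the original problem by
\[
\delta(x,\cdot)=\int_Zq\;\delta'(x,\dee(\rho,q)).
\]
By the definition of $Z$, we have $r(\cdot,\delta)\le\lambda\bigl((1+\epsilon)v+\epsilon\bigr)+\epsilon$ on $D$, and hence on $\Theta$. Since $\epsilon$ was arbitrary, $\UV\le\lambda v$.

\smallskip
(2) Let $\lambda>\kappa(\ell)$ and $\rho\in K_T$. States at which $\rho=\infty$ impose no constraint, so we may assume that $\rho$ is finite. Choose actions $a_n$ with $\ell(\cdot,a_n)\to\rho$ on $T$. Fix $\eta>0$ and put
\[
\alpha(s)=\frac{\eta}{\rho(s)+\eta}\in(0,1].
\]
Consider the experiment with $\Theta=T$ and $\psi(s)=s$ in which the statistician sees a blank symbol with probability $\alpha(s)$, and sees $s$ otherwise. Its sample space is countable, so it is dominated.

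Let $\delta_n$ take the action $a_n$ on seeing the blank, and an action of loss at most $1/n$ on seeing $s$. Such an action exists because $\ell$ is in regret form. Then
\begin{equation}\label{erasure}
\limsup_nr(s,\delta_n)\le\alpha(s)\rho(s)\le\eta\quad\text{for every }s\in T.
\end{equation}
Hence $\LVf\le\eta$, and so $\UV<\lambda\eta$. Choose a procedure with maximum risk at most $\lambda\eta$, and let $q$ be its response to the blank. Then $\alpha(s)\,\ell(s,q)\le\lambda\eta$, that is,
\[
\ell(s,q)\le\lambda\rho(s)+\lambda\eta\quad\text{for all }s\in T.
\]
Since $\eta$ was arbitrary, $\rho$ is $\lambda$-attainable. In particular, $\beta(\ell)\le\kappa(\ell)$.

\smallskip
(3) Allowing more priors cannot increase $\kappa(\ell)$. It therefore suffices to show that the argument for (2) still applies. Every prior on $T$ is discrete, so we need only check that $\LVd\le\eta$ in the experiment used there.

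Fix $s'\in T$, put $a=a_n$ and $a'=a_k$ in \eqref{quad}, and let $k\to\infty$. This gives
\[
\ell(s,a_n)\le C\bigl(1+\rho(s)+\rho(s')+\ell(s',a_n)\bigr).
\]
Thus $r(s,\delta_n)\le\alpha(s)\ell(s,a_n)+1/n$ is bounded uniformly in $s$ and in all large $n$. By \eqref{erasure} and bounded convergence, $r_\pi\le\eta$ for every prior $\pi$ on $T$.
\end{proof}

\begin{corollary}\label{iff}
For a loss in regret form satisfying \textup{(LS)}, the following are equivalent.
\begin{enumerate}
\item[(a)] $\UV=\LVf$ in every experiment.
\item[(b)] For every $\lambda>1$, every limit action is $\lambda$-attainable.
\item[(c)] For every $\lambda>1$, every discrete prior has a $\lambda$-attainable Bayes limit.
\end{enumerate}
Under \eqref{quad}, each is equivalent to the validity of \eqref{minimax} with countably additive priors in every experiment.
\end{corollary}

Condition (b) is an approximate form of the closedness hypotheses of Wald and Le Cam, which is thus necessary. Condition (c) says that it suffices to check one limit action for each prior.

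\subsection{Metric Losses and Double Limits}
We now compute $\kappa$ in situations where Bayes actions need not exist. We use a version of Pt\'ak's double limit lemma \cite{Ptak}, and include the short proof. Consider the inequality
\begin{equation}\label{double}
\lim_n\lim_i\ell(s_i,a_n)\le\lim_i\lim_n\ell(s_i,a_n),
\end{equation}
which is required only when all the limits exist.

\begin{lemma}\label{ptak}
Suppose the functions $\ell(\cdot,a_n)$ are uniformly bounded on a nonempty set $T\subseteq S$ and converge pointwise there to $\rho$. Suppose \eqref{double} holds for every sequence in $T$ and every subsequence of $(a_n)$. Then, for every $\epsilon>0$, some finitely supported $q$ on $\{a_n:n\in\Nats\}$ satisfies $\ell(\cdot,q)\le\rho+\epsilon$ on $T$.
\end{lemma}
\begin{proof}
Let $E$ be the closure of $\{(\ell(s,a_n)-\rho(s))_n:s\in T\}$ in $\Reals^{\Nats}$, which is compact. Each $t\in E$ is the limit along some sequence $(s_i)$ for which $\rho(s_i)$ converges. By \eqref{double}, $\limsup_nt_n\le0$.

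Suppose the conclusion fails. Then the convex hull of the coordinate functions in $C(E)$ misses the open convex set $\{\varphi:\max\varphi<\epsilon\}$. The Hahn--Banach and Riesz theorems give a probability measure $\nu$ on $E$ with $\int t_n\,\dee\nu\ge\epsilon$ for all $n$. This contradicts Fatou's lemma.
\end{proof}

A metric space is \emph{stable} if the two iterated limits of $d(s_i,a_n)$ agree for all bounded sequences for which both exist. Krivine and Maurey \cite{KM} proved that $L^r$ is stable for $1\le r<\infty$. The total variation and Hellinger metrics on a dominated family are therefore stable.

\begin{theorem}\label{metric}
Let $(M,d)$ be a complete separable metric space, let $S\subseteq M$, and let $A\subseteq M$ be Borel. Let $\ell=d^p$ with $p\ge1$.
\begin{enumerate}
\item If $S\subseteq A$, then $\kappa(\ell)\le2^p$.
\item If $S=A=M=C[0,1]$ with the supremum norm, then $\kappa(\ell)=2^p$.
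\item If $M$ is stable, then $\kappa(\ell)=1$.
\end{enumerate}
\end{theorem}
\begin{proof}
For (1) and (3), we bound $\beta(\ell)$. Let $\rho=\lim_n\ell(\cdot,a_n)\in K_T$. If $\rho\equiv\infty$, it is trivially attainable, so assume $\rho(s_0)<\infty$ for some $s_0\in T$.

(1) The function $\sigma=\rho^{1/p}$ satisfies $d(s,s')\le\sigma(s)+\sigma(s')$. Choose $s'\in T$ with $\sigma(s')\le\inf\sigma+\gamma$. The action $s'$ then has loss at most $(2\sigma+\gamma)^p$ on $T$. Given $\lambda>2^p$ and $\epsilon>0$, this is at most $\lambda\rho+\epsilon$ once $\gamma$ is small enough.

(2) Let $\tau_n\in C[0,1]$ be nonnegative with maximum $1$, with disjoint supports converging to $0$. Put $s_n=(-1)^n\tau_n$, and take $\Theta=\{s_n:n\in\Nats\}$ with no observation. The action $\frac12\sum_{n\le N}s_n$ is at distance $\frac12$ from each of $s_1,\dots,s_N$, so $\LVf\le2^{-p}$. For any $q$, Fatou's lemma gives
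\[
\liminf_n\bigl(\ell(s_{2n},q)+\ell(s_{2n+1},q)\bigr)\ge\int\bigl(|1-a(0)|^p+|1+a(0)|^p\bigr)\,q(\dee a)\ge2 .
\]
Hence $\UV\ge1$.

(3) The number $R=\sup_nd(s_0,a_n)$ is finite. Given $\lambda>1$, choose $R'>R$ with $(R'+R)^p\le\lambda(R'-R)^p$. If $d(s,s_0)>R'$, then $\ell(s,a_n)\le\lambda\rho(s)$ for every $n$. On the rest of $T$, Lemma~\ref{ptak} applies. So $\rho$ is $\lambda$-attainable.
\end{proof}

The same lemma extends the hereditary minimax theorem for bounded games \cite{Young,Holzman} to problems with observations.

\begin{corollary}
Let $\ell$ be bounded and satisfy \textup{(LS)}. Then $\UV=\LVd$ for every experiment and every restriction of the actions to a nonempty Borel subset of $A$ if and only if \eqref{double} holds for all sequences.
\end{corollary}
\begin{proof}
If \eqref{double} holds, then Lemma~\ref{ptak} gives $\beta=1$ for every such restriction, and Theorem~\ref{main}(1) applies.

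Suppose \eqref{double} fails. Keep only the states $s_i$ and actions $a_n$ with $i,n\ge N$, and take no observation. By bounded convergence,
\[
\UV\ge\inf_{n\ge N}\lim_i\ell(s_i,a_n),\qquad \LVd\le\sup_{i\ge N}\lim_n\ell(s_i,a_n).
\]
For large $N$, the first bound exceeds the second.
\end{proof}

\subsection{The Role of the Hypotheses}
We first show that neither (LS) nor domination can be dropped from Theorems~\ref{master} and~\ref{main}.

\begin{example}
Let $S=A=\Theta=\Nats^{\Nats}$, with no observation. Let $\ell(s,a)$ be $1$ if $a\le s$ coordinatewise and $0$ otherwise. This loss is bounded and upper semicontinuous. For a prior with atoms $s_1,s_2,\dots$, any action with $a(j)=s_j(j)+1$ for each $j$ has expected loss $0$. So (BA) holds, $\beta(\ell)=1$, and $\LVd=0$.

However, every $q\in\PM{A}$ is tight, and every compact subset of $A$ lies below some $s$. Hence $\UV=1$.
\end{example}

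\begin{example}\label{exdom}
Consider testing the uniform distribution on $[0,1]$ against the family of all point masses, under $0$--$1$ loss; see \cite[Example~1.3]{LRR}. Here $S$ and $A$ have two elements, so (LS) and (BA) hold and $\beta(\ell)=1$. The model is not dominated, and $\LVd=0$ while $\UV=\frac12$.
\end{example}

When (BA) fails for an unbounded loss, even finitely additive priors may not close the gap. The nonstandard priors of \cite{DRS} are therefore strictly more powerful than those of \cite{HS}, even if all randomized procedures are allowed.

\begin{example}
Let $S=\Theta$ be a disjoint union of sets $I_j$ with $|I_j|=2^j$, and take no observation. An action is a pair $(N,\sigma)$ with $N\in\Nats$ and $\sigma\in\prod_jI_j$. Its loss is $2^j$ at $\sigma(j)$ for each $j\ge N$, and $0$ elsewhere. For any $q$, the average of $\ell(\cdot,q)$ over $I_j$ is $q(N\le j)$, which tends to $1$. Hence $\UV\ge1$.

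Let $\pi$ be a finitely additive prior. As usual, the integral of a nonnegative function is the supremum of the integrals of its truncations. Write $\pi=p+\nu$, where $p$ is countably additive and $\nu$ vanishes on finite sets. Each of the $2^{j-1}$ lightest points of $I_j$ has $p$-mass at most $2^{1-j}p(I_j)$. Label these points by the binary strings of length $j-1$.

The branches of the binary tree then give uncountably many $\sigma$ whose ranges have pairwise finite intersections. One of these ranges is $\nu$-null. For that $\sigma$, the action $(N,\sigma)$ has Bayes risk at most $2\sum_{j\ge N}p(I_j)$, which tends to $0$ as $N\to\infty$. So the maximin value over finitely additive priors is $0$.
\end{example}

\end{document}
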